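\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb,hyperref}
\usepackage{microtype}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\renewcommand{\d}{\mathrm{d}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{On a short proof of asymptotic normality\\ for Gaussian subordinated time series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In this article, we give a short proof of a theorem of Viitasaari and Ilmonen. It states that the sample mean and the sample autocovariances of $z_t=F^{-1}(\Phi(X_t))$, where $X$ is stationary and Gaussian, are asymptotically normal if $z$ has finite fourth moments and absolutely summable autocovariances. We do not invoke the Breuer--Major theorem. Instead, we view the variables $X_t$ as endpoints of correlated Brownian motions. A normalised sum is then exactly the terminal value of a continuous martingale, and its quadratic variation converges by the law of large numbers. No Hermite expansions, diagrams, contractions or blocks are needed. The same representation yields the modeling result and the long memory theorem of these authors.
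\end{abstract}

{\small
\medskip
\noindent
\textbf{AMS 2020 Mathematics Subject Classification:} 60F05, 60G10, 60G44, 62M10

\medskip
\noindent
\textbf{Keywords:} Gaussian subordination, sample autocovariance, central limit theorem, quadratic variation, long memory
}

\section{Introduction}
Inference for a stationary time series usually starts from the sample mean and the sample autocovariances. Their limiting distributions are not determined by the autocovariance function alone, and so a model is needed. A convenient one is $z_t=f(X_t)$, where $X$ is a stationary Gaussian sequence. The function $f$ then controls the marginal distribution, and the covariance of $X$ controls the dependence.

The basic limit theorem for such models is due to Breuer and Major \cite{BM}. Its vector version, which autocovariances require, is in Arcones \cite{Arc}. These proofs expand the function in Hermite polynomials and compute all moments by the diagram formula. The standard modern proof \cite[Chapter 7]{NP} keeps the expansion, and replaces the diagrams by the fourth moment theorem \cite{NuP} and estimates of contractions. See \cite{NPP} for a quantitative vector version, and \cite{MPZ,MZ} for recent accounts. One can also approximate by $M$-dependent processes \cite{Cuz} or, for differentiable functions, use second order Poincar\'e inequalities \cite{Cha,NPR} and related bounds \cite{NNP,NPY}.

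Viitasaari and Ilmonen \cite{VI} proposed to take $f=F^{-1}\circ\Phi$, where $F$ is the desired marginal distribution function and $\Phi$ is the standard normal one. They showed that this choice can reproduce the decay of a given autocovariance function. Their main limit theorem \cite[Theorem 4.1]{VI} gives asymptotic normality of the usual estimators under two conditions on the observed series: a finite fourth moment and absolutely summable autocovariances. The proof checks that $f$ has Hermite rank one and then appeals to the vector Breuer--Major theorem, where nearly all the work lies.

In this article, we prove that theorem directly from It\^o's formula. We write $X_t=B_t(1)$ for correlated Brownian motions $B_t$, so that
$$
f(X_t)-\E f(X_t)=\int_0^1u(s,B_t(s))\,\d B_t(s)
$$
for an explicit function $u$. This formula is used twice. First, $u$ is positive because $f$ is monotone, and therefore $X$ and $z$ have comparable autocovariances. Second, after summing over $t$ we have a martingale in the auxiliary time $s$, whose quadratic variation is built from ordinary time averages. The law of large numbers and dominated convergence then give the central limit theorem.

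The tools are classical. The representation is an elementary case of Clark's formula \cite{Cla}. The use of correlated Brownian motions to prove Gaussian inequalities is borrowed from Neveu's proof of hypercontractivity \cite{Nev}. Deducing normality of a Gaussian functional from the quadratic variation of its representing martingale is the idea behind the original proof of the fourth moment theorem \cite{NuP}. Our contribution is to apply this to the whole stationary sum at once, where a first moment bound and the ergodic theorem suffice. We have not found this argument in the literature.

Section \ref{sec:prel} contains the stochastic calculus that we need. In Section \ref{sec:model} we compare the autocovariances of $z$ and $X$. Section \ref{sec:est} proves the main result, Theorem \ref{thm:short}, and then its long memory counterpart. In Section \ref{sec:disc} we compare the proof with earlier ones.

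\section{Preliminaries}
\label{sec:prel}
In this section we fix the notation and prove a few standard facts. We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. Stationary sequences are indexed by $\Z$, which is no restriction.

\begin{dfn}
A centred stationary Gaussian sequence $(U_t)$ in $\R^d$ is \emph{standard} if $U_0\sim N(0,I_d)$. Its covariance function is $K(h)=\E[U_0U_h^\top]$.
\end{dfn}

\begin{rem}
\label{rem:standard}
Let $(W_t)$ be any non-zero centred stationary Gaussian sequence of vectors, with covariance function $R$. Diagonalising $R(0)$, discarding the null directions and rescaling, we find fixed matrices $L,L'$ such that $U_t=L'W_t$ is standard and $W_t=LU_t$. Thus functions of $W_t$ are functions of $U_t$, and $|K(h)|\le|L'|^2|R(h)|$.
\end{rem}

Let $(U_t)$ be standard. A product of covariance kernels is a covariance kernel, so there is a centred Gaussian family $(B_t(s))_{t\in\Z,\,s\in[0,1]}$, continuous in $s$, with
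$$
\E[B_t(s)B_{t+h}(s')^\top]=\min(s,s')K(h).
$$
Each $B_t$ is a $d$-dimensional Brownian motion in the filtration $(\mathcal F_s)$ generated by the whole family. For fixed $s$, the sequence $(B_t(s))_t$ has the law of $(\sqrt s\,U_t)_t$. As our results concern only laws, we take $U_t=B_t(1)$.

From stochastic calculus \cite[Chapter IV]{RY} we use It\^o's formula and the following rule. For square integrable predictable $p$ and $q$, the martingales $\int p\cdot\d B_t$ and $\int q\cdot\d B_{t+h}$ have quadratic covariation $\int p^\top K(h)q\,\d s$, and the expectation of this is their covariance.

Let $G:\R^d\to\R$ satisfy $\E G(U_0)^2<\infty$, and write $\Var G=\Var G(U_0)$. With $N\sim N(0,I_d)$ and $0\le s<1$, put
\begin{equation}
\label{eq:u}
u(s,x)=\frac{\E[N\,G(x+\sqrt{1-s}\,N)]}{\sqrt{1-s}},\quad
u_t(s)=u(s,B_t(s)),\quad v(s)=\E|u_0(s)|^2 .
\end{equation}
By the Cauchy--Schwarz inequality, $v(s)<\infty$. For a second such function $\tilde G$, the corresponding objects carry a tilde.

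\begin{lma}
\label{lma:rep}
The function $u$ is continuous, and
\begin{equation}
\label{eq:rep}
G(U_t)-\E G(U_t)=\int_0^1u_t(s)\cdot\d B_t(s),\qquad\int_0^1v(s)\,\d s=\Var G.
\end{equation}
Consequently,
\begin{align}
\Cov(G(U_0),\tilde G(U_h))&=\int_0^1\E[u_0(s)^\top K(h)\tilde u_h(s)]\,\d s,\label{eq:cov}\\
|\Cov(G(U_0),\tilde G(U_h))|&\le|K(h)|\,(\Var G\,\Var\tilde G)^{1/2}.\label{eq:geb}
\end{align}
\end{lma}
\begin{proof}
Let $g(s,x)=\E G(x+\sqrt{1-s}\,N)$. This is the convolution of $G$ with a Gaussian kernel. For $s<1$ we may differentiate the kernel under the integral, by the Cauchy--Schwarz inequality. Hence $g$ is smooth, $\nabla g=u$ and $\partial_sg+\frac12\Delta g=0$. By It\^o's formula,
$$
\E[G(U_t)\mid\mathcal F_s]=g(s,B_t(s))=\E G(U_t)+\int_0^su_t\cdot\d B_t .
$$
The left side tends to $G(U_t)$ in $L^2$ as $s\uparrow1$. Together with the covariation rule, this gives \eqref{eq:rep} and \eqref{eq:cov}. The Cauchy--Schwarz inequality gives \eqref{eq:geb}.
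\end{proof}

The bound \eqref{eq:geb} is a form of Gebelein's inequality \cite{Geb}. It implies the familiar ergodic theorem for Gaussian sequences.

\begin{lma}
\label{lma:lln}
Let $(W_t)$ be a centred stationary Gaussian sequence of vectors whose covariance function tends to zero. If $\E|\psi(W_0)|<\infty$, then $\frac1T\sum_{t=1}^T\psi(W_t)\to\E\psi(W_0)$ in $L^1$.
\end{lma}
\begin{proof}
For bounded $\psi$, the variance of the average tends to zero by Remark \ref{rem:standard} and \eqref{eq:geb}. Bounded functions are dense in $L^1$, and averaging does not increase the $L^1$ norm.
\end{proof}

We also need the simplest case of the martingale central limit theorem.

\begin{lma}
\label{lma:mart}
For each $T$, let $M=M^{(T)}$ be a continuous martingale on $[0,1]$ with $M_0=0$. If $\langle M\rangle_1$ tends in probability to a constant $\sigma^2\ge0$ as $T\to\infty$, then $M_1\xrightarrow{d}N(0,\sigma^2)$.
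\end{lma}
\begin{proof}
Let $\tau=1\wedge\inf\{s:\langle M\rangle_s\ge\sigma^2+1\}$ and $\lambda\in\R$. By It\^o's formula, $\exp(i\lambda M+\lambda^2\langle M\rangle/2)$ stopped at $\tau$ is a martingale, bounded uniformly in $T$. So its terminal value has mean one. Since $\P(\tau=1)\to1$, bounded convergence gives $e^{\lambda^2\sigma^2/2}\,\E e^{i\lambda M_1}\to1$.
\end{proof}

The last lemma refines \eqref{eq:geb}. It is not needed for the main theorem.

\begin{lma}
\label{lma:second}
Let $b=\E[G(U_0)U_0]$. Then $\E u_t(s)=b$, and the cross-covariance matrix of $u_0(s)$ and $\tilde u_h(s)$ satisfies
\begin{equation}
\label{eq:ucov}
|\Cov(u_0(s),\tilde u_h(s))|\le|K(h)|\,(v(s)\tilde v(s))^{1/2}.
\end{equation}
Moreover,
\begin{equation}
\label{eq:second}
|\Cov(G(U_0),\tilde G(U_h))-b^\top K(h)\tilde b|\le|K(h)|^2(\Var G\,\Var\tilde G)^{1/2}.
\end{equation}
\end{lma}
\begin{proof}
By \eqref{eq:u}, $(1-s)\E u_t(s)=\E[G(U_t)(U_t-B_t(s))]$. This equals $(1-s)b$, because $\E[B_t(s)\mid U_t]=sU_t$. For \eqref{eq:ucov}, apply \eqref{eq:geb} to each pair of coordinates of $u(s,\sqrt s\,\cdot)$ and $\tilde u(s,\sqrt s\,\cdot)$, and sum the squares. It follows that the integrand in \eqref{eq:cov} differs from $b^\top K(h)\tilde b$ by at most $|K(h)|^2(v(s)\tilde v(s))^{1/2}$. Integrating in $s$ gives \eqref{eq:second}.
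\end{proof}

\section{Modeling with prescribed marginals}
\label{sec:model}
From now on, $F$ is a distribution function with mean $\mu$ and finite variance. We assume that the variance is positive, since otherwise there is nothing to estimate. Let $(X_t)$ be a standard Gaussian sequence in $\R$ with covariance function $r_X$, and set
\begin{equation}
\label{eq:model}
z_t=f(X_t),\qquad f=F^{-1}\circ\Phi,\qquad F^{-1}(p)=\inf\{x:F(x)\ge p\}.
\end{equation}
Since $F^{-1}(p)\le x$ if and only if $p\le F(x)$, and $\Phi(X_t)$ is uniform, $z_t$ has distribution function $F$. The function $f$ is non-decreasing and non-constant, and it may have jumps. We write $r_z$ for the autocovariance function of $z$.

The next proposition transfers any summability assumption from $r_z$ to $r_X$.

\begin{pro}
\label{pro:compare}
There is a constant $c>0$, depending only on $F$, such that
$$
c\,|r_X(h)|\le|r_z(h)|\le r_z(0)\,|r_X(h)|\qquad\text{for all }h\in\Z.
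$$
Furthermore, $a=\E[f(X_0)X_0]$ is positive.
\end{pro}
\begin{proof}
Take $G=f$. The upper bound is \eqref{eq:geb}. With $\delta=\sqrt{1-s}$, the symmetry of $N$ gives
$$
u(s,x)=\frac1{2\delta}\,\E\big[|N|\big(f(x+\delta|N|)-f(x-\delta|N|)\big)\big]>0 .
$$
In particular $a=u(0,0)>0$. Let $\epsilon>0$ be the minimum of $u$ on $[0,\frac12]\times[-2,2]$. For $s\le\frac12$, Chebyshev's inequality shows that $B_0(s)$ and $B_h(s)$ both lie in $[-2,2]$ with probability at least $\frac34$. Hence, by \eqref{eq:cov},
\[
|r_z(h)|=|r_X(h)|\int_0^1\E[u_0(s)u_h(s)]\,\d s\ge\tfrac38\epsilon^2|r_X(h)|.\qedhere
\]
\end{proof}

We can now recover the modeling result \cite[Proposition 3.2]{VI}. As in that article, the autocovariances are matched asymptotically up to a positive constant.

\begin{pro}
\label{pro:model}
Let $(\zeta_t)$ be a weakly stationary series with common marginal distribution function $F$, and suppose that its autocovariance function $r_\zeta$ tends to zero. Then $X$ can be chosen so that the series \eqref{eq:model} has the same marginals as $\zeta$ and
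$$
r_z(h)=\Big(\frac{a^2}{r_\zeta(0)}+o(1)\Big)r_\zeta(h),\qquad h\to\infty .
$$
\end{pro}
\begin{proof}
Take $r_X=r_\zeta/r_\zeta(0)$, which is positive semidefinite. By \eqref{eq:second}, $|r_z(h)-a^2r_X(h)|\le r_z(0)r_X(h)^2$.
\end{proof}

\section{On estimating the mean and the autocovariances}
\label{sec:est}
In this section we study, for the series \eqref{eq:model}, the estimators
$$
m_z=\frac1T\sum_{t=1}^Tz_t,\qquad
\hat r_z(j)=\frac1T\sum_{t=1}^{T-j}(z_t-m_z)(z_{t+j}-m_z).
$$
Write $y_t=z_t-\mu$ and $\bar y=m_z-\mu$. We begin with the usual reduction of $\hat r_z(j)$ to a stationary average; compare \cite[Lemma 4.1]{VI}.

\begin{lma}
\label{lma:edge}
For fixed $j\ge0$,
$$
\hat r_z(j)=\frac1T\sum_{t=1}^Ty_ty_{t+j}-\bar y^2+O_p(T^{-1}).
$$
\end{lma}
\begin{proof}
Expanding the product, we see that for $T>j$ the remainder is
$$
\frac1T\bigg(\bar y\sum_{t=1}^jy_t+\sum_{t=T-j+1}^Ty_t(\bar y-y_{t+j})-j\bar y^2\bigg).
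$$
Since $\E\bar y^2\le\E y_0^2=r_z(0)$, its $L^1$ norm is at most $4jr_z(0)/T$.
\end{proof}

The following proposition is the heart of the article. Its statement is the case of the Breuer--Major theorem on which \cite[Theorem 4.1]{VI} rests.

\begin{pro}
\label{pro:clt}
Let $(U_t)$ be a standard Gaussian sequence with $\sum_h|K(h)|<\infty$, and let $\E G(U_0)^2<\infty$. Then $\gamma(h)=\Cov(G(U_0),G(U_h))$ is absolutely summable, and
\begin{equation}
\label{eq:clt}
\frac1{\sqrt T}\sum_{t=1}^T[G(U_t)-\E G(U_t)]\xrightarrow{d}N\Big(0,\sum_{h\in\Z}\gamma(h)\Big).
\end{equation}
\end{pro}
\begin{proof}
Summability follows from \eqref{eq:geb}. By \eqref{eq:rep}, the left side of \eqref{eq:clt} is the terminal value of the continuous martingale $M_s=T^{-1/2}\sum_{t=1}^T\int_0^su_t\cdot\d B_t$. Grouping the terms of its quadratic variation by their lag, we get
$$
\langle M\rangle_1=\sum_{h\in\Z}\int_0^1A_T(h,s)\,\d s,\qquad
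A_T(h,s)=\frac1T\sum_{\substack{1\le t\le T\\1\le t+h\le T}}u_t(s)^\top K(h)u_{t+h}(s).
$$
Fix $h$ and $s$. The summands of $A_T(h,s)$ have $L^1$ norm at most $|K(h)|v(s)$. Call their common mean $\alpha(h,s)$. Lemma \ref{lma:lln}, applied to $W_t=(B_t(s),B_{t+h}(s))$, shows that $\E|A_T(h,s)-\alpha(h,s)|\to0$. This quantity is also bounded by $2|K(h)|v(s)$, which is summable in $h$ and integrable in $s$. Since $\int_0^1\alpha(h,s)\,\d s=\gamma(h)$ by \eqref{eq:cov}, dominated convergence gives
$$
\E\Big|\langle M\rangle_1-\sum_h\gamma(h)\Big|\le\sum_h\int_0^1\E|A_T(h,s)-\alpha(h,s)|\,\d s\to0 .
$$
Now Lemma \ref{lma:mart} applies.
\end{proof}

We are ready to prove the main theorem.

\begin{thm}
\label{thm:short}
Let $z$ be the series \eqref{eq:model}. Suppose that $\E z_0^4<\infty$ and $\sum_{h=1}^\infty|r_z(h)|<\infty$. Then
\begin{equation}
\label{eq:mean}
\sqrt T\,(m_z-\mu)\xrightarrow{d}N(0,\sigma^2),\qquad\sigma^2=r_z(0)+2\sum_{h=1}^\infty r_z(h),
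\end{equation}
and, for every $k\ge0$,
\begin{equation}
\label{eq:acf}
\sqrt T\,\big(\hat r_z(j)-r_z(j)\big)_{j=0}^k\xrightarrow{d}N(0,\Sigma),\qquad
\Sigma_{ij}=\sum_{h\in\Z}\Cov(y_hy_{h+i},y_0y_j).
\end{equation}
These series converge absolutely. The two convergences hold jointly, with a Gaussian limit.
\end{thm}
\begin{proof}
By Proposition \ref{pro:compare}, $r_X$ is absolutely summable. Standardising $(X_t,\dots,X_{t+k})$ as in Remark \ref{rem:standard}, we obtain a standard sequence $(U_t)$ with $\sum_h|K(h)|<\infty$. The centred vector
$$
\eta_t=\big(y_t,\ y_t^2-r_z(0),\ y_ty_{t+1}-r_z(1),\ \dots,\ y_ty_{t+k}-r_z(k)\big)^\top
$$
is a function of $U_t$, and it is square integrable because $\E z_0^4<\infty$. By \eqref{eq:geb}, the series $\Gamma=\sum_h\E[\eta_h\eta_0^\top]$ converges absolutely. Applying Proposition \ref{pro:clt} to each linear combination of the coordinates of $\eta_t$, we get
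$$
\frac1{\sqrt T}\sum_{t=1}^T\eta_t\xrightarrow{d}N(0,\Gamma).
$$
The first coordinate is \eqref{eq:mean}. It implies that $\sqrt T\,\bar y^2\to0$ in probability. Thus, by Lemma \ref{lma:edge}, the other coordinates differ from the left side of \eqref{eq:acf} by $o_p(1)$.
\end{proof}

\begin{rem}
In \cite{VI}, where the series is centred, the limiting covariance is written as
$$
S_{ij}=\Cov(y_0y_i,y_0y_j)+2\sum_{h=1}^\infty\Cov(y_hy_{h+i},y_0y_j).
$$
By stationarity $\Sigma=(S+S^\top)/2$, so the two matrices give the same variance for every linear combination. The symmetrisation is necessary. For example, let $z=X$, with $r_X(1)=\rho\in(0,\frac12]$ and $r_X(h)=0$ for $h\ge2$. Then $S_{01}=6\rho$ and $S_{10}=2\rho$, while $\Sigma_{01}=4\rho$.
\end{rem}

We turn to long memory. When $K$ is only square summable, the dominating function in the proof of Proposition \ref{pro:clt} is not available. The Cauchy--Schwarz inequality for matrices takes its place.

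\begin{pro}
\label{pro:clt2}
The conclusions of Proposition \ref{pro:clt} remain true if $\sum_h|K(h)|<\infty$ is replaced by the two conditions $\sum_h|K(h)|^2<\infty$ and $\E[G(U_0)U_0]=0$.
\end{pro}
\begin{proof}
By \eqref{eq:second}, $|\gamma(h)|\le|K(h)|^2\Var G$. The proof of Proposition \ref{pro:clt} still shows that $\int_0^1A_T(h,s)\,\d s\to\gamma(h)$ in $L^1$ for each $h$, so only the large lags need attention. Put $\kappa^2=\sum_h|K(h)|^2$ and $\kappa_m^2=\sum_{|h|>m}|K(h)|^2$.

Fix $s$, and stack $u_1(s),\dots,u_T(s)$ into a vector $\xi\in\R^{dT}$. Then
$$
\sum_{|h|>m}A_T(h,s)=\frac1T\,\xi^\top D\xi,
$$
where $D$ has the blocks $D_{tt'}=K(t'-t)\mathbf 1_{\{|t'-t|>m\}}$. The matrix $D$ is symmetric, and $|D|\le\sqrt T\kappa_m$. By Lemma \ref{lma:second}, $\xi$ is centred and $C=\E[\xi\xi^\top]$ satisfies $|C|\le\sqrt T\kappa\,v(s)$. If $D$ has eigenvalues $\lambda_i$ and orthonormal eigenvectors $e_i$, then
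$$
\E|\xi^\top D\xi|\le\sum_i|\lambda_i|\,e_i^\top Ce_i\le|D|\,|C|\le T\kappa_m\kappa\,v(s).
$$
Integrating in $s$, we obtain
$$
\limsup_{T\to\infty}\E\Big|\langle M\rangle_1-\sum_h\gamma(h)\Big|\le(\kappa_m\kappa+\kappa_m^2)\Var G .
$$
Let $m\to\infty$ and apply Lemma \ref{lma:mart}.
\end{proof}

This yields \cite[Theorem 4.2]{VI}, with explicit limits.

\begin{thm}
\label{thm:long}
Let $z$ be the series \eqref{eq:model}. Suppose that $h^{2-2H}r_z(h)\to\ell\in(0,\infty)$ as $h\to\infty$, where $H\in(\frac12,\frac34)$. Then
\begin{equation}
\label{eq:meanlong}
T^{1-H}(m_z-\mu)\xrightarrow{d}N\Big(0,\frac{\ell}{H(2H-1)}\Big).
\end{equation}
If in addition $F$ is symmetric about $\mu$ and $\E z_0^4<\infty$, then \eqref{eq:acf} holds for every $k\ge0$.
\end{thm}
\begin{proof}
Since $H<\frac34$, the function $r_z$ is square summable. By Proposition \ref{pro:compare}, so is $r_X$. The variable $y_t-aX_t$ is orthogonal to $X_t$, so \eqref{eq:second} gives $\Var\sum_{t=1}^T(y_t-aX_t)=O(T)$. As $H>\frac12$, the difference between $T^{1-H}\bar y$ and the centred Gaussian variable $aT^{-H}\sum_{t=1}^TX_t$ tends to zero in $L^2$. Moreover,
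$$
\Var(T^{1-H}\bar y)=T^{-2H}\sum_{|h|<T}(T-|h|)r_z(h)\to2\ell\int_0^1(1-x)x^{2H-2}\,\d x=\frac{\ell}{H(2H-1)}.
$$
This proves \eqref{eq:meanlong}.

If $F$ is symmetric about $\mu$, then $F^{-1}(p)+F^{-1}(1-p)=2\mu$ for all but countably many $p$. Hence $f-\mu$ is odd almost everywhere. With $U_t$ as in the proof of Theorem \ref{thm:short}, we have $\sum_h|K(h)|^2<\infty$. Each $y_ty_{t+j}$, $0\le j\le k$, is almost surely an even square integrable function of $U_t$, and is therefore orthogonal to $U_t$. The series defining $\Sigma$ converge absolutely by \eqref{eq:second}. Proposition \ref{pro:clt2}, applied to linear combinations, gives
$$
\frac1{\sqrt T}\sum_{t=1}^T\big(y_ty_{t+j}-r_z(j)\big)_{j=0}^k\xrightarrow{d}N(0,\Sigma).
$$
Finally, $\sqrt T\,\bar y^2=O_p(T^{2H-3/2})=o_p(1)$, and Lemma \ref{lma:edge} yields \eqref{eq:acf}.
\end{proof}

\section{Discussion}
\label{sec:disc}
In this article, we derived the modeling result and both limit theorems of \cite{VI} from the single identity \eqref{eq:rep}. The price is the use of It\^o's formula. In return, the Breuer--Major theorem is replaced by one application of dominated convergence, and the only estimate behind it is $\E|u_0(s)^\top K(h)u_h(s)|\le|K(h)|v(s)$. The argument as given provides no rate of convergence. It also leaves aside covariances that are not square summable, which the two theorems do not require.

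We close with a comparison to the other routes to Proposition \ref{pro:clt} that we know. Each of them first treats a restricted class of functions or processes, and then needs an approximation argument with a variance bound uniform in $T$. The proofs in \cite{Arc,BM,NP,NPP} treat finite Hermite expansions, by diagrams or contractions. The method of \cite{Cuz} constructs $M$-dependent approximations and calls on the central limit theorem for them. Newman's block method \cite{New}, in its form for quasi-associated fields \cite{BS}, treats Lipschitz functions by comparison with independent blocks. In our proof, the sum for an arbitrary square integrable $G$ is itself the terminal value of the martingale.

The closest works are those based on Malliavin calculus and Stein's method, where a carr\'e du champ plays the role of $\langle M\rangle_1$. Its variance is bounded in \cite{Cha,NPR} using two derivatives of $G$, and in \cite{NNP,NPY} using Gebelein's inequality and one derivative with a finite fourth moment. This gives rates, but it does not apply directly to Theorem \ref{thm:short}, where $G$ may be discontinuous and have only two moments. In \cite{ADP}, the carr\'e du champ is shown to converge under one square integrable derivative, but the Breuer--Major theorem is an input there. We need neither a derivative of $G$ nor the variance of $\langle M\rangle_1$. The integrand $u$ exists for every square integrable $G$, and the identity $\int_0^1v(s)\,\d s=\Var G$ supplies exactly the integrability that the law of large numbers requires.

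\begin{thebibliography}{99}
\small

\bibitem{ADP} J. Angst, F. Dalmao, and G. Poly. A total variation version of Breuer--Major central limit theorem under $\mathbb D^{1,2}$ assumption. arXiv:2309.06265, 2023.

\bibitem{Arc} M.A. Arcones. Limit theorems for nonlinear functionals of a stationary Gaussian sequence of vectors. \emph{Ann. Probab.}, 22(4):2242--2274, 1994.

\bibitem{BM} P. Breuer and P. Major. Central limit theorems for non-linear functionals of Gaussian fields. \emph{J. Multivariate Anal.}, 13(3):425--441, 1983.

\bibitem{BS} A. Bulinski and A. Shashkin. \emph{Limit Theorems for Associated Random Fields and Related Systems}. World Scientific, 2007.

\bibitem{Cha} S. Chatterjee. Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probab. Theory Related Fields}, 143:1--40, 2009.

\bibitem{Cla} J.M.C. Clark. The representation of functionals of Brownian motion by stochastic integrals. \emph{Ann. Math. Statist.}, 41:1282--1295, 1970.

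\bibitem{Cuz} J. Cuzick. A central limit theorem for the number of zeros of a stationary Gaussian process. \emph{Ann. Probab.}, 4(4):547--556, 1976.

\bibitem{Geb} H. Gebelein. Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. \emph{Z. Angew. Math. Mech.}, 21:364--379, 1941.

\bibitem{MPZ} P. Mansanarez, G. Poly, and G. Zheng. Breuer--Major--Donsker invariance principle. arXiv:2607.11469, 2026.

\bibitem{MZ} D. Milesis and G. Zheng. $L^p$ maximal inequalities for Gaussian subordination with applications to Breuer--Major--Donsker principles. arXiv:2610.09404, 2026.

\bibitem{Nev} J. Neveu. Sur l'esp\'erance conditionnelle par rapport \`a un mouvement brownien. \emph{Ann. Inst. H. Poincar\'e Sect. B}, 12:105--109, 1976.

\bibitem{New} C.M. Newman. Normal fluctuations and the FKG inequalities. \emph{Comm. Math. Phys.}, 74:119--128, 1980.

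\bibitem{NNP} I. Nourdin, D. Nualart, and G. Peccati. The Breuer--Major theorem in total variation: improved rates under minimal regularity. \emph{Stochastic Process. Appl.}, 131:1--20, 2021.

\bibitem{NP} I. Nourdin and G. Peccati. \emph{Normal Approximations with Malliavin Calculus: From Stein's Method to Universality}. Cambridge University Press, 2012.

\bibitem{NPP} I. Nourdin, G. Peccati, and M. Podolskij. Quantitative Breuer--Major theorems. \emph{Stochastic Process. Appl.}, 121(4):793--812, 2011.

\bibitem{NPR} I. Nourdin, G. Peccati, and G. Reinert. Second order Poincar\'e inequalities and CLTs on Wiener space. \emph{J. Funct. Anal.}, 257:593--609, 2009.

\bibitem{NPY} I. Nourdin, G. Peccati, and X. Yang. Berry--Esseen bounds in the Breuer--Major CLT and Gebelein's inequality. \emph{Electron. Commun. Probab.}, 24:1--12, 2019.

\bibitem{NuP} D. Nualart and G. Peccati. Central limit theorems for sequences of multiple stochastic integrals. \emph{Ann. Probab.}, 33(1):177--193, 2005.

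\bibitem{RY} D. Revuz and M. Yor. \emph{Continuous Martingales and Brownian Motion}. Springer, third edition, 1999.

\bibitem{VI} L. Viitasaari and P. Ilmonen. On modeling weakly stationary processes. arXiv:1707.09490. Statement numbers refer to the revised version, which has five sections.

\end{thebibliography}
\end{document}
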